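# Non-stationary Projection-free Online Learning with Strongly Convex Losses: Optimal Dynamic and Adaptive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

With one linear optimization per round, strong convexity of the losses lowers the static regret from $\mathcal O(T^{3/4})$ to $\mathcal O(T^{2/3})$. Its value against changing comparators has remained unknown: the best available dynamic regret bound is the one for convex losses, $\mathcal O(T^{3/4}(1+P_T)^{1/4})$, where $P_T$ is the path-length. We show that the dimension-free minimax dynamic regret for strongly convex losses is
$$\Theta\big(T^{2/3}+T^{5/7}P_T^{2/7}\big).$$
First, we attain this rate for a given bound on $P_T$, using a two-layer method whose experts perform infeasible projections and share one oracle call per round. Then, we attain it up to logarithmic factors on every interval simultaneously, without knowing the path-length or the curvature. In particular, the adaptive regret on intervals of length $\tau$ improves from $\tilde{\mathcal O}(\tau^{3/4})$ to $\tilde{\mathcal O}(\tau^{2/3})$. Finally, we prove a matching lower bound for all randomized learners, which holds for quadratic losses fixed in advance. The upper and lower bounds extend to any number of calls per round, where they match up to logarithmic factors.

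## 1. Introduction

On domains such as trace norm balls and flow polytopes, optimizing a linear function is much cheaper than computing a projection. This has motivated online methods that access the domain only through linear optimization (Hazan and Kale, 2012; Garber and Kretzu, 2022).

These methods are analyzed in the framework of Online Convex Optimization. In round $t$, the learner picks $\mathbf x_t$ in a convex set $\mathcal K$, after which a convex loss $f_t$ is revealed. The classical measure is the static regret $\sum_{t=1}^T f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T f_t(\mathbf x)$. With one linear optimization per round, it is $\mathcal O(T^{3/4})$ for convex losses (Hazan and Kale, 2012) and $\mathcal O(T^{2/3})$ for strongly convex losses (Garber and Kretzu, 2021; Wan and Zhang, 2021).

Two stronger measures are used when the environment changes. The dynamic regret (Zinkevich, 2003) is
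$$\text{D-Regret}_T(\mathbf u_1,\dots,\mathbf u_T)=\sum_{t=1}^T f_t(\mathbf x_t)-\sum_{t=1}^T f_t(\mathbf u_t),\tag{1}$$
where the comparators $\mathbf u_t\in\mathcal K$ are arbitrary. It is bounded in terms of the path-length $P_T=\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|$. The strongly adaptive regret (Hazan and Seshadhri, 2007; Daniely et al., 2015) is
$$\text{SA-Regret}_T(\tau)=\max_{I\subseteq[T],\,|I|=\tau}\Big\{\sum_{t\in I}f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t\in I}f_t(\mathbf x)\Big\},\tag{2}$$
where $I$ ranges over intervals.

For convex losses, Wang et al. (2023) bound (1) by $\mathcal O(T^{3/4}(1+P_T)^{1/4})$ and (2) by $\tilde{\mathcal O}(\tau^{3/4})$ using only linear optimizations. Their key observation concerns the infeasible projection of Garber and Kretzu (2022). This operation does not increase the distance to *any* point of $\mathcal K$, so gradient descent built on it can follow a moving comparator. Copies tuned to different time scales are then combined by a meta algorithm.

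In this paper, we use this idea to determine the optimal rates for (1) and (2) under strong convexity. The main obstacle is that the known dimension-free treatment of strongly convex dynamic regret (Wang et al., 2026) competes with auxiliary comparators *outside* $\mathcal K$ and returns to $\mathcal K$ by an exact projection. An infeasible projection gives no guarantee for such comparators. We instead use a stopping argument that stays inside $\mathcal K$. A move of the comparator is expensive for an expert only when the two are far apart, and in that case the expert has already earned enough negative regret to pay for a restart.

**Contributions.**

- For dynamic regret, we propose a method named POLS. Given a bound on $P_T$, it attains $\mathcal O(T^{2/3}+T^{5/7}P_T^{2/7})$ with one gradient and at most one linear optimization in every round (Theorem 1).
- For adaptive regret, we show that POLS attains $\tilde{\mathcal O}(\tau^{2/3}+\tau^{5/7}P_I^{2/7})$ on every interval $I$ of length $\tau$, where $P_I$ is the path-length inside $I$. It needs neither $P_I$ nor the modulus of strong convexity (Theorem 2 and Corollary 3).
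- We prove a matching lower bound for every randomized learner and every number of calls per round (Theorem 4). For $P_T=0$, it shows that the known $\mathcal O(T^{2/3})$ static regret is optimal. It also refutes the natural guess $T^{2/3}(1+P_T)^{1/3}$, since a path-length of one already costs $T^{5/7}$.

## 2. Related work

We review dynamic regret, adaptive regret and oracle lower bounds. Table 1 lists the closest results.

### 2.1 Dynamic regret

With projections, the optimal rate for convex losses is $\Theta(\sqrt{T(1+P_T)})$ (Zhang et al., 2018). For strongly convex losses, Baby and Wang (2021, 2022) obtain $\tilde{\mathcal O}(1+T^{1/3}P_T^{2/3})$ with dimension-dependent factors. Wang et al. (2026) remove the dimension through a reduction to switching regret on an enlarged domain. See also Wang, Zhao and Zhou (2026), and Li and Zhang (2026) for an extension to switching costs.

With linear optimizations, Wan et al. (2021, 2023) exploit strong convexity against the sequence of per-round minimizers. Their bounds depend on the variation of the losses or of the minimizers, and do not recover static regret bounds. The bound of Wang et al. (2023) holds for all comparators but does not benefit from curvature.

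### 2.2 Adaptive regret

With projections, curved losses admit polylogarithmic adaptive regret (Hazan and Seshadhri, 2007), even when the curvature is unknown (Zhang et al., 2019). Lu et al. (2023) obtain polylogarithmic adaptive regret for strongly convex losses from a membership oracle. With linear optimizations, Garber and Kretzu (2022) bound the regret on all intervals by $\mathcal O(T^{3/4})$, and Wang et al. (2023) sharpen this to $\tilde{\mathcal O}(\tau^{3/4})$. Garber and Kretzu (2022) also apply infeasible projections to strongly convex losses, for static regret.

### 2.3 Oracle lower bounds

The $T^{3/4}$ static rate for convex losses was recently shown to be optimal in high dimension. Sinha (2026) proves this for deterministic learners, and Aggarwal (2026) and Weibel et al. (2026) prove it for randomized learners. Our lower bound builds on the hidden chain of Weibel et al. (2026).

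**Table 1.** Dimension-free results based on linear optimization (LO).

| Reference | Loss | LO per round | Metric | Bound |
|---|---|---|---|---|
| Garber and Kretzu (2021); Wan and Zhang (2021) | strongly convex | 1 | static | $\mathcal O(T^{2/3})$ |
| Aggarwal (2026); Weibel et al. (2026) | convex | 1 | static | $\Theta(T^{3/4})$ |
| Wang et al. (2023) | convex | $\mathcal O(\log T)$ | (1) | $\mathcal O(T^{3/4}(1+P_T)^{1/4})$ |
| **This work** | strongly convex | 1 | (1) | $\Theta(T^{2/3}+T^{5/7}P_T^{2/7})$ |
| Wang et al. (2023) | convex | $\mathcal O(\log T)$ | (2) | $\tilde{\mathcal O}(\tau^{3/4})$ |
| **This work** | strongly convex | 1 | (2) | $\tilde\Theta(\tau^{2/3})$ |

**Summary.** To our knowledge, no earlier method with a constant or logarithmic number of linear optimizations per round gains from strong convexity in (1) or (2), and no oracle lower bound matching the strongly convex rates was known.

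## 3. Main results

We state the assumptions, then the method and its guarantees, and finally the lower bound. All proofs are in the appendices.

### 3.1 Assumptions

**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, contains $\mathbf 0$, and has Euclidean diameter at most $D$. The learner accesses it through an oracle that maps $\mathbf c$ to a point of $\arg\max_{\mathbf x\in\mathcal K}\langle\mathbf c,\mathbf x\rangle$.

**Assumption 2.** Each $f_t$ is convex and has a subgradient $\nabla f_t(\mathbf x)$ of norm at most $G$ at every $\mathbf x\in\mathcal K$. The learner observes $\mathbf g_t=\nabla f_t(\mathbf x_t)$.

**Assumption 3.** For some $\lambda\in(0,G/D]$, all $t$, and all $\mathbf x,\mathbf u\in\mathcal K$,
$$f_t(\mathbf u)\ge f_t(\mathbf x)+\langle\nabla f_t(\mathbf x),\mathbf u-\mathbf x\rangle+\tfrac\lambda2\|\mathbf u-\mathbf x\|^2 .$$

The restriction $\lambda\le G/D$ is mild, because $\lambda\le 2G/D$ holds automatically when $D$ is the exact diameter.

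The integer $B\ge1$ denotes the number of oracle calls per round. For $I=[s,e]$, let $P_I=\sum_{t=s+1}^e\|\mathbf u_t-\mathbf u_{t-1}\|$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. The symbols $\mathcal O,\Omega,\Theta$ may hide $G,D,\lambda$ but never $d$, and a tilde also hides powers of $\log T$. Our bounds are expressed through
$$\Psi_\mu(\tau,P,b)=\Big(\frac{G^4D^2\tau^2}{\mu b}\Big)^{1/3}+\Big(\frac{G^8D^4\tau^5P^2}{\mu b^2}\Big)^{1/7},\qquad \Gamma_\mu(\tau,P)=\frac{G^2}{\mu}+\Big(\frac{G^4\tau P^2}{\mu}\Big)^{1/3}.$$
Up to logarithms, $\Gamma$ is the rate attainable with projections, and $\Psi$ is the price of having only $b$ oracle calls per round.

### 3.2 Projection-free dynamic regret

Our method, Projection-free Online Learning with Strong convexity (POLS), has the two-layer form used by Wang et al. (2023). We describe its experts, its meta algorithm, and the schedule by which the experts share the oracle.

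**Experts.** For $\mu\in(0,G/D]$, define the surrogate loss
$$h_t^\mu(\mathbf y)=\langle\mathbf g_t,\mathbf y-\mathbf x_t\rangle+\tfrac\mu2\|\mathbf y-\mathbf x_t\|^2,\qquad\mathbf y\in\mathbb R^d .$$
By Assumption 3,
$$f_t(\mathbf x_t)-f_t(\mathbf u)\le-h_t^\mu(\mathbf u)\qquad\text{for all }\mathbf u\in\mathcal K\text{ and }\mu\le\lambda .\tag{3}$$

An expert $E$ keeps a feasible point $\mathbf x^E$ and a possibly infeasible point $\mathbf y^E$. It runs gradient descent on $\mathbf y^E$. Whenever it is granted an oracle call, it performs one *infeasible projection step* (Appendix A). This step brings the two points closer together without moving $\mathbf y^E$ away from any point of $\mathcal K$.

> **Algorithm 1: Expert $E$ with parameter $\mu$**
>
> Start from $\mathbf x^E=\mathbf y^E=\mathbf 0$. In the $n$-th round of its life, which is round $t$ of the game:
> 1. Output $\mathbf x^E$, and receive $\mathbf x_t$ and $\mathbf g_t$.
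> 2. Set $\mathbf y^E\leftarrow\mathbf y^E-\nabla h_t^\mu(\mathbf y^E)/(\mu n)$.
> 3. Project $\mathbf y^E$ onto the ball of radius $D$ centered at $\mathbf x^E$.
> 4. For each oracle call granted in this round, apply Algorithm 3 to $(\mathbf x^E,\mathbf y^E)$.

**Meta algorithm.** There is one *slot* $(\mu,k)$ for each $\mu$ in a finite set $\mathcal H\subset(0,G/D]$ and each level $k\in\{0,\dots,N\}$. The slot hosts a fresh expert on each dyadic interval $[(i-1)2^k+1,\,i2^k]$. The experts are combined by a Prod update with one learning rate per expert (Gaillard et al., 2014). The use of surrogates and tilted weights comes from van Erven and Koolen (2016), and its combination with covering intervals from Zhang et al. (2019).

> **Algorithm 2: POLS**
>
> **Input:** $\mathcal H$, $N$, $B$, and a schedule assigning the calls $j=1,2,\dots$ to slots.
>
> For $t=1,\dots,T$:
> 1. In each slot $(\mu,k)$ such that $2^k$ divides $t-1$, replace the expert by a new expert $E$ with parameter $\mu_E=\mu$ and weight $w_E=1$.
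> 2. Play $\mathbf x_t=\sum_E\mu_Ew_E\mathbf x^E\big/\sum_E\mu_Ew_E$, summing over the current experts. Observe $\mathbf g_t$.
> 3. For each current expert, set $w_E\leftarrow w_E\big(1+\frac{\mu_E}{2G^2}\langle\mathbf g_t,\mathbf x_t-\mathbf x^E\rangle\big)$.
> 4. Update all current experts, granting the calls $(t-1)B+1,\dots,tB$ according to the schedule.

**Schedule.** When $\lambda$ and a bound on the path-length are known, we take $\mathcal H=\{\lambda\}$ and use the *geometric schedule*. If $2^\nu$ is the largest power of two dividing $j$, call $j$ goes to level $N-\nu$, and it is skipped if $\nu>N$. Thus the top level receives half of the calls, the next level a quarter, and so on.

**Theorem 1.** *Let $\mathcal H=\{\lambda\}$ and $\ell=2^N\le T$, and use the geometric schedule. Under Assumptions 1, 2 and 3, Algorithm 2 guarantees, for all comparators,*
$$\text{D-Regret}_T(\mathbf u_1,\dots,\mathbf u_T)\lesssim T\Big(\frac{G^4D^2}{\lambda B\ell}\Big)^{1/3}+\frac{G^2T(N+1)^2}{\lambda\ell}+\frac{\lambda\ell^2P_T^2}{T}.$$
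*In particular, let $B=1$ and $P\in[0,DT]$, and let $\ell$ be the largest power of two not exceeding $\min\{T,(DT/P)^{6/7}\}$. Then, whenever $P_T\le P$,*
$$\text{D-Regret}_T(\mathbf u_1,\dots,\mathbf u_T)=\mathcal O\big(T^{2/3}+T^{5/7}P^{2/7}\big).$$

**Remark.** The main step is that the regret on any interval $I$ with $|I|\le\ell$ is $\mathcal O(\ell^{2/3}+|I|P_I^2)$, which is *quadratic* in the local path-length (Lemma 10). Cutting the horizon into about $m=T/\ell$ pieces gives $m^{1/3}T^{2/3}+TP^2/m^2$. Balancing these terms produces the exponents $5/7$ and $2/7$.

### 3.3 Projection-free adaptive regret

To handle all intervals and path-lengths at once, we keep all levels and assign the calls to the slots in *round-robin* order.

**Theorem 2.** *Let $N=\lfloor\log_2T\rfloor$ and use the round-robin schedule. Put $S=|\mathcal H|(N+1)$ and $\Lambda=(N+1)(N+1+\ln|\mathcal H|)$. Under Assumptions 1 and 2, for every $\mu\in\mathcal H$, every interval $I\subseteq[T]$ of length $\tau$, and all comparators, Algorithm 2 guarantees*
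$$\sum_{t\in I}\Big(\langle\mathbf g_t,\mathbf x_t-\mathbf u_t\rangle-\frac\mu2\|\mathbf x_t-\mathbf u_t\|^2\Big)\lesssim\Psi_\mu(\tau,P_I,B/S)+\Lambda\,\Gamma_\mu(\tau,P_I).$$

Since this holds for all $\mu\in\mathcal H$ simultaneously, a geometric grid removes the need to know $\lambda$.

**Corollary 3.** *In Theorem 2, let $\mathcal H=\{2^{-i}G/D: i=0,\dots,\lceil\log_2T\rceil\}$. Under Assumptions 1, 2 and 3,*
$$\sum_{t\in I}\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big)\lesssim\big(\Psi_\lambda(\tau,P_I,B)+\Gamma_\lambda(\tau,P_I)\big)\log^2(2T).$$
*For $B=1$, this gives*
$$\text{SA-Regret}_T(\tau)=\tilde{\mathcal O}(\tau^{2/3}),\qquad\text{D-Regret}_T(\mathbf u_1,\dots,\mathbf u_T)=\tilde{\mathcal O}\big(T^{2/3}+T^{5/7}P_T^{2/7}\big).$$
*Without Assumption 3, the same algorithm has regret $\tilde{\mathcal O}(\tau^{3/4}(1+P_I)^{1/4})$ on every interval.*

**Remark.** The last statement recovers the convex rates of Wang et al. (2023) up to logarithms. The learner therefore need not know whether the losses are strongly convex.

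### 3.4 Lower bound

In this section, the learner may be randomized, may know all parameters, and sees the whole function $f_t$ after round $t$. It may distribute $BT$ oracle calls over the rounds in any way. Its decisions must lie in $\mathcal K$ almost surely.

**Theorem 4.** *Let $T,B\ge1$ be integers, $P\ge0$, and $0<\lambda\le G/D$. There is a dimension $d$, polynomially bounded in $BT$, with the following property. For every learner making at most $BT$ calls, there are a domain, an oracle and a fixed sequence of losses satisfying Assumptions 1, 2 and 3, and comparators with $P_T\le P$, such that*
$$\mathbb E\big[\text{D-Regret}_T(\mathbf u_1,\dots,\mathbf u_T)\big]\ge\frac1{1536}\min\big\{\Psi_\lambda(T,P,B)+\Gamma_\lambda(T,P),\ \lambda D^2T\big\}.$$
*Each loss is a linear function plus $\frac\lambda2\|\mathbf x\|^2$.*

Whenever $\Psi_\lambda+\Gamma_\lambda\le\lambda D^2T$, this matches Corollary 3 up to logarithms in all of $T,P,B,G,D,\lambda$. For fixed $G,D,\lambda$, we obtain the following characterization.

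**Corollary 5.** *Fix $G$, $D$ and $\lambda\in(0,G/D]$, let $P\in[0,DT]$, and take the worst case over dimensions.*

1. *With one call per round, the minimax dynamic regret against comparators with $P_T\le P$ is $\Theta(T^{2/3}+T^{5/7}P^{2/7})$.*
2. *With $B$ calls per round, it is $\tilde\Theta\big(1+T^{1/3}P^{2/3}+T^{2/3}B^{-1/3}+T^{5/7}(P/B)^{2/7}\big)$.*
3. *With one call per round, the minimax value of $\text{SA-Regret}_T(\tau)$ is $\tilde\Theta(\tau^{2/3})$.*

**Remark.** With one call per round, movement of the comparator starts to matter at $P\approx T^{-1/6}$. For $P\ge T^{-1/2}$, matching the projection-based rate takes $\tilde\Theta((T/P)^{4/3})$ calls per round. Since the hard losses have Hessian $\lambda\mathbf I$, assuming smoothness does not improve any of these rates.

## 4. Conclusion and future work

We have determined the dimension-free minimax dynamic and adaptive regret for strongly convex losses when the domain is accessed by linear optimization. With one call per round, the rates are $\Theta(T^{2/3}+T^{5/7}P_T^{2/7})$ and $\tilde\Theta(\tau^{2/3})$.

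Two questions remain. Our bound is tight up to constants when a bound on the path-length is given, but adapting to an unknown path-length costs logarithmic factors, and we do not know whether these are necessary. In addition, the lower bound needs a dimension polynomial in $BT$, so it leaves open the optimal rates in moderate dimension.

## Appendix A. Infeasible projection step

The oracle of Garber and Kretzu (2022) alternates between Frank–Wolfe steps on a feasible point and steps that pull an infeasible point toward $\mathcal K$. We use a variant that makes progress with every call, so that it can be interrupted at any time. Its test is the pivot test of the triangle algorithm (Kalantari, 2015).

> **Algorithm 3: Infeasible projection step**
>
> **Input:** $\mathbf x\in\mathcal K$ and $\mathbf y$ with $\|\mathbf y-\mathbf x\|\le D$.
> 1. Let $\mathbf w=\mathbf y-\mathbf x$, and obtain $\mathbf v\in\arg\max_{\mathbf z\in\mathcal K}\langle\mathbf w,\mathbf z\rangle$.
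> 2. If $\langle\mathbf w,\mathbf v-\mathbf x\rangle\ge\frac12\|\mathbf w\|^2$, return $\big(\mathbf x+\frac{\|\mathbf w\|^2}{2D^2}(\mathbf v-\mathbf x),\ \mathbf y\big)$.
> 3. Otherwise, return $\big(\mathbf x,\ \frac12(\mathbf x+\mathbf y)\big)$.

Let $\varphi(r)=r\big(1+r^2/(4D^2)\big)^{-1/2}$ for $r\ge0$. This function is increasing and 1-Lipschitz, and $\varphi(r)\le r$. Since $\varphi(r)^{-2}=r^{-2}+(4D^2)^{-1}$, its $j$-fold composition satisfies
$$\varphi^{(j)}(D)=\frac{2D}{\sqrt{j+4}}.\tag{4}$$

**Lemma 6.** *The output $(\mathbf x',\mathbf y')$ of Algorithm 3 satisfies $\mathbf x'\in\mathcal K$, $\|\mathbf y'-\mathbf x'\|\le\varphi(\|\mathbf y-\mathbf x\|)$, and $\|\mathbf y'-\mathbf z\|\le\|\mathbf y-\mathbf z\|$ for all $\mathbf z\in\mathcal K$.*

*Proof.* In Step 2, we have $\mathbf y'=\mathbf y$ and $\sigma=\|\mathbf w\|^2/(2D^2)\le1/2$, so $\mathbf x'\in\mathcal K$. Moreover,
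$$\|\mathbf w-\sigma(\mathbf v-\mathbf x)\|^2\le\|\mathbf w\|^2-\sigma\|\mathbf w\|^2+\sigma^2D^2=\|\mathbf w\|^2\Big(1-\frac{\|\mathbf w\|^2}{4D^2}\Big)\le\varphi(\|\mathbf w\|)^2 .$$
In Step 3, the new distance is $\|\mathbf w\|/2\le\varphi(\|\mathbf w\|)$. Every $\mathbf z\in\mathcal K$ has $\langle\mathbf w,\mathbf z-\mathbf x\rangle<\frac12\|\mathbf w\|^2$, and therefore
$$\|\mathbf y-\mathbf z\|^2-\|\mathbf y'-\mathbf z\|^2=\tfrac34\|\mathbf w\|^2-\langle\mathbf w,\mathbf z-\mathbf x\rangle\ge0 .\qquad\blacksquare$$

## Appendix B. Theoretical analysis

We write $\mathbf x_t^E,\mathbf y_t^E$ for the points of expert $E$ at the start of round $t$. We write $\mathbf y^E_{t+1}$ for its second point at the end of round $t$, even if $E$ is then replaced.

Two facts are used repeatedly. First, $\|\mathbf y_t^E-\mathbf x_t^E\|\le D$ always holds. Since $\mu\le G/D$, this gives
$$\|\nabla h_t^\mu(\mathbf x_t^E)\|\le2G,\qquad\|\nabla h_t^\mu(\mathbf y_t^E)\|\le3G.\tag{5}$$
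Second, Steps 3 and 4 of Algorithm 1 do not increase the distance from $\mathbf y^E$ to any point of $\mathcal K$. For Step 3, this is because the ball contains $\mathcal K$. For Step 4, it follows from Lemma 6.

A slot is *served at rate $b$* if it receives at least $bL-1$ calls in any $L$ consecutive rounds. A slot that owns every $\pi$-th call is served at rate $B/\pi$. Hence level $k$ is served at rate $b_k=B2^{k-N-1}$ under the geometric schedule, and at rate $b_k=B/S$ under the round-robin schedule.

### B.1 Proof of Theorem 1

The following four lemmas hold under Assumptions 1 and 2, for both schedules. Fix $\mu\in\mathcal H$ and comparators in $\mathcal K$, and abbreviate $h_t=h_t^\mu$ and $\delta_t=\|\mathbf u_t-\mathbf u_{t-1}\|$.

The first lemma bounds the distance between the two points of an expert, and the second bounds the regret of the meta algorithm.

**Lemma 7.** *Let $E$ have parameter $\mu$ and be served at rate $b$. If $t$ is the $n$-th round of its life, then*
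$$\|\mathbf y_t^E-\mathbf x_t^E\|\le8\Big(\frac{GD^2}{\mu bn}\Big)^{1/3}+\frac{6G}{\mu n}.$$

**Lemma 8.** *All weights are positive, so $\mathbf x_t\in\mathcal K$. If $E$ has parameter $\mu$, is created in round $s$, and is alive in round $t$, then*
$$\sum_{r=s}^t-h_r(\mathbf x_r^E)\le\frac{2G^2}{\mu}\ln\big(|\mathcal H|2^{N+1}\big).$$

Define the overhead of one expert at level $k$, and the total overhead up to length $\ell$, by
$$A_k=24\Big(\frac{G^4D^24^k}{\mu b_k}\Big)^{1/3}+\frac{18G^2}{\mu}\big(N+1+\ln|\mathcal H|\big),\qquad A(\ell)=2\sum_{k:\,2^k\le\ell}A_k .$$
For an expert created in round $s$, define the potential
$$\Phi_t^E=\frac{\mu(t-s+1)}2\|\mathbf y_{t+1}^E-\mathbf u_t\|^2 .$$

**Lemma 9.** *Let $E$ be created in slot $(\mu,k)$ in round $s$ and be alive in round $t$. With $n=t-s+1$,*
$$\sum_{r=s}^t-h_r(\mathbf u_r)\le A_k-\Phi_t^E+\sum_{r=s+1}^t\Big(\sqrt{2\mu n\,\Phi_{r-1}^E}\;\delta_r+\frac{\mu n}2\delta_r^2\Big).$$

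The potential appears twice in this bound. It sets the price of each move of the comparator, and it is subtracted at the end. Stopping as soon as it becomes large yields the key estimate.

**Lemma 10.** *If $I\subseteq[T]$ is an interval with $|I|\le\ell\le2^N$, then*
$$\sum_{t\in I}-h_t(\mathbf u_t)\le2A(\ell)+3\mu|I|P_I^2 .$$

We now pass to longer intervals by a partition based on path-length, in the spirit of Baby and Wang (2021). Let $I$ have length $\tau$, let $\ell\le\min\{\tau,2^N\}$ be a positive integer, and put $\rho=P_I\ell/\tau$. Cut $I$ greedily from the left into maximal pieces $J$ with $|J|\le\ell$ and $P_J\le\rho$.

Each piece except the last either has length $\ell$, or its path-length plus the next move exceeds $\rho$. There are at most $\tau/\ell$ pieces of each kind, and none of the second kind if $P_I=0$. Hence there are at most $3\tau/\ell$ pieces. Summing Lemma 10 over them gives
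$$\sum_{t\in I}-h_t(\mathbf u_t)\le\frac{6\tau A(\ell)}{\ell}+3\mu\tau\rho^2=\frac{6\tau A(\ell)}{\ell}+\frac{3\mu\ell^2P_I^2}{\tau}.\tag{6}$$

For the geometric schedule and $\ell=2^N$,
$$\sum_{k=0}^N\Big(\frac{4^k}{b_k}\Big)^{1/3}=\Big(\frac{2^{N+1}}B\Big)^{1/3}\sum_{k=0}^N2^{k/3}\le7\Big(\frac{\ell^2}B\Big)^{1/3}.$$
With $\mu=\lambda$, we get $A(\ell)\lesssim(G^4D^2\ell^2/(\lambda B))^{1/3}+G^2(N+1)^2/\lambda$. The first claim follows from (3) and (6) with $I=[T]$.

For the second claim, $(N+1)^2\lesssim\ell^{2/3}$, so the bound is $\mathcal O(T\ell^{-1/3}+\ell^2P^2/T)$. The stated $\ell$ exists because $P\le DT$, and it is at least $\frac12\min\{T,(DT/P)^{6/7}\}$. Thus $T\ell^{-1/3}=\mathcal O(T^{2/3}+T^{5/7}P^{2/7})$ and $\ell^2P^2/T=\mathcal O(T^{5/7}P^{2/7})$. $\blacksquare$

### B.2 Proof of Lemma 7

Let $d_i\le D$ be the distance between the two points at the start of the $i$-th round of the expert's life. Let $q_i$ be the number of calls it receives in that round. Since $d_1=0$, we may assume $n\ge2$.

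By (5), Step 2 of Algorithm 1 increases the distance by at most $3G/(\mu i)$, and Step 3 does not increase it. Lemma 6 then gives
$$d_{i+1}\le\varphi^{(q_i)}\Big(d_i+\frac{3G}{\mu i}\Big).$$
Compositions of $\varphi$ are increasing and 1-Lipschitz, so the perturbations add up. For any integer $1\le L\le n/2$, the expert receives $q\ge bL-1$ calls in rounds $n-L,\dots,n-1$ of its life. By (4),
$$d_n\le\varphi^{(q)}(D)+\sum_{i=n-L}^{n-1}\frac{3G}{\mu i}\le\frac{2D}{\sqrt{bL}}+\frac{6GL}{\mu n}.$$

Let $\theta=(GD^2/(\mu bn))^{1/3}$ and $L^*=\mu n\theta/G$, so that $bL^*=D^2/\theta^2$. If $\lceil L^*\rceil\le n/2$, taking $L=\lceil L^*\rceil$ gives $d_n\le2\theta+6\theta+6G/(\mu n)$. Otherwise, $L^*>\lfloor n/2\rfloor\ge n/3$. Then $\theta>G/(3\mu)\ge D/3$, and $d_n\le D\le3\theta$. $\blacksquare$

### B.3 Proof of Lemma 8

Let $\epsilon_E=\mu_E/(2G^2)$ and $z_t^E=\epsilon_E\langle\mathbf g_t,\mathbf x_t-\mathbf x_t^E\rangle$. If the weights are positive in round $t$, then $\mathbf x_t\in\mathcal K$ and $|z_t^E|\le\mu_ED/(2G)\le1/2$. So the weights remain positive by induction.

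The definition of $\mathbf x_t$ gives $\sum_Ew_Ez_t^E=0$, so the weight update preserves the total weight. Each replacement raises the total by at most one. All experts are replaced together every $2^N$ rounds, and fewer than $|\mathcal H|2^{N+1}$ experts are created in each such period. Hence no weight ever exceeds $|\mathcal H|2^{N+1}$.

For $|z|\le1/2$, we have $\ln(1+z)\ge z-z^2$. Together with $(z_r^E)^2\le\epsilon_E^2G^2\|\mathbf x_r-\mathbf x_r^E\|^2$, this yields
$$\ln\big(|\mathcal H|2^{N+1}\big)\ge\sum_{r=s}^t\ln(1+z_r^E)\ge\epsilon_E\sum_{r=s}^t\Big(\langle\mathbf g_r,\mathbf x_r-\mathbf x_r^E\rangle-\frac\mu2\|\mathbf x_r-\mathbf x_r^E\|^2\Big).$$
Each summand on the right equals $-h_r(\mathbf x_r^E)$. $\blacksquare$

### B.4 Proof of Lemma 9

We omit the superscript $E$ on $\mathbf y$ and $\Phi$, and decompose
$$\sum_{r=s}^t-h_r(\mathbf u_r)=\underbrace{\sum_{r=s}^t-h_r(\mathbf x_r^E)}_{\text{(a)}}+\underbrace{\sum_{r=s}^t\big(h_r(\mathbf x_r^E)-h_r(\mathbf y_r)\big)}_{\text{(b)}}+\underbrace{\sum_{r=s}^t\big(h_r(\mathbf y_r)-h_r(\mathbf u_r)\big)}_{\text{(c)}}.$$

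Term (a) is bounded by Lemma 8. For term (b), convexity, (5) and Lemma 7 give
$$\text{(b)}\le2G\sum_{r=s}^t\|\mathbf x_r^E-\mathbf y_r\|\le24\Big(\frac{G^4D^2n^2}{\mu b_k}\Big)^{1/3}+\frac{12G^2}\mu(1+\ln n).$$

For term (c), let $i=r-s+1$. Since $\mathbf u_r\in\mathcal K$,
$$\|\mathbf y_{r+1}-\mathbf u_r\|\le\Big\|\mathbf y_r-\frac{\nabla h_r(\mathbf y_r)}{\mu i}-\mathbf u_r\Big\| .$$
We square this inequality and use (5) together with the identity
$$h_r(\mathbf y_r)-h_r(\mathbf u_r)=\langle\nabla h_r(\mathbf y_r),\mathbf y_r-\mathbf u_r\rangle-\tfrac\mu2\|\mathbf y_r-\mathbf u_r\|^2 .$$
The result is
$$h_r(\mathbf y_r)-h_r(\mathbf u_r)\le\frac{\mu(i-1)}2\|\mathbf y_r-\mathbf u_r\|^2-\Phi_r+\frac{9G^2}{2\mu i}.$$
The first term on the right vanishes for $r=s$. For $r>s$, the triangle inequality bounds it by
$$\Big(\sqrt{\Phi_{r-1}}+\sqrt{\tfrac{\mu(i-1)}2}\,\delta_r\Big)^2\le\Phi_{r-1}+\sqrt{2\mu n\,\Phi_{r-1}}\;\delta_r+\frac{\mu n}2\delta_r^2 .$$

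After summing over $r$, the potentials telescope to $-\Phi_t$. Since $n\le2^k\le2^N$, the logarithmic terms from (a), (b) and (c) add up to at most
$$\frac{G^2}\mu\Big(2\ln\big(|\mathcal H|2^{N+1}\big)+16.5(1+\ln n)\Big)\le\frac{18G^2}\mu\big(N+1+\ln|\mathcal H|\big).\qquad\blacksquare$$

### B.5 Proof of Lemma 10

Let $e$ be the last round of $I$, and set $H=2A(\ell)+3\mu|I|P_I^2$.

Fix $s\in I$ and partition $[s,e]$ into its maximal dyadic subintervals. There are at most two of each length. Indeed, if there were three, the sibling of the middle one would lie in $[s,e]$, contradicting maximality. Each piece has length at most $\ell\le2^N$, so it is the lifetime of an expert with parameter $\mu$. The overheads $A_k$ of these experts sum to at most $A(\ell)$.

For $t\in[s,e]$, let $\Phi_t$ be the potential of the expert whose piece contains $t$. Let $t^*$ be the first round in $[s,e]$ with $\Phi_{t^*}>H$, or $t^*=e$ if there is none. Apply Lemma 9 to each piece that ends before $t^*$, and to the piece containing $t^*$ up to round $t^*$. Every potential under a square root belongs to a round before $t^*$, so it is at most $H$. Dropping all subtracted potentials except the last, we get
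$$\sum_{t=s}^{t^*}-h_t(\mathbf u_t)\le A(\ell)+\sqrt{2\mu|I|H}\,P_I+\frac{\mu|I|}2P_I^2-\Phi_{t^*}\le H-\Phi_{t^*}.$$
The second inequality uses $\sqrt{2\mu|I|H}\,P_I\le H/2+\mu|I|P_I^2$.

Thus the sum over $[s,t^*]$ is at most $H$, and it is negative if $t^*<e$. Start with $s=\min I$ and repeat the construction from $t^*+1$ until $e$ is reached. This splits $I$ into segments. All but the last contribute a negative amount, and the last contributes at most $H$. $\blacksquare$

### B.6 Proof of Theorem 2

The left side of the theorem is $\sum_{t\in I}-h_t^\mu(\mathbf u_t)$. All slots are served at rate $b=B/S$, so for $\ell\le2^N$,
$$A(\ell)\lesssim\Big(\frac{G^4D^2\ell^2}{\mu b}\Big)^{1/3}+\frac{\Lambda G^2}\mu .$$
Every power of two $\ell\le\tau$ satisfies $\ell\le2^N$. For such $\ell$, inequality (6) bounds the left side by a constant times $\alpha\ell^{-1/3}+\beta\ell^{-1}+\gamma\ell^2$, where
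$$\alpha=\tau\Big(\frac{G^4D^2}{\mu b}\Big)^{1/3},\qquad\beta=\frac{\tau\Lambda G^2}\mu,\qquad\gamma=\frac{\mu P_I^2}\tau .$$

Let $\ell^*=\max\{(\alpha/\gamma)^{3/7},(\beta/\gamma)^{1/3}\}$, with $\ell^*=\infty$ if $\gamma=0$. Since $\gamma\le\mu D^2\tau\le\beta$, we have $\ell^*\ge1$. Choose $\ell$ as the largest power of two not exceeding $\min\{\tau,\ell^*\}$. Then
$$\alpha\ell^{-1/3}+\beta\ell^{-1}+\gamma\ell^2\lesssim\big(\alpha\tau^{-1/3}+\alpha^{6/7}\gamma^{1/7}\big)+\big(\beta\tau^{-1}+\beta^{2/3}\gamma^{1/3}\big).$$
The first bracket equals $\Psi_\mu(\tau,P_I,b)$, and the second is at most $\Lambda\Gamma_\mu(\tau,P_I)$. $\blacksquare$

### B.7 Proof of Corollary 3

If $\lambda<G/(DT)$, then $\Gamma_\lambda\ge GDT$ and the first claim is trivial. Otherwise, some $\mu\in\mathcal H$ lies in $[\lambda/2,\lambda]$. The claim then follows from (3) and Theorem 2, since $S,\Lambda\lesssim\log^2(2T)$. The bounds for $B=1$ follow because $P_I\le D\tau$ implies $\tau^{1/3}P_I^{2/3}=\mathcal O(\tau^{5/7}P_I^{2/7})$.

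For convex losses, the regret exceeds the left side of Theorem 2 by at most $\mu D^2\tau/2$. Write $z=\mu D/G$, $p=1+P_I/D$, and $z_0=(Sp/\tau)^{1/4}$. If $z_0>1$, the trivial bound $GD\tau$ suffices. Otherwise, choose $\mu\in\mathcal H$ with $z\in[z_0,2z_0]$. Then $z^4\ge Sp/\tau$ and $z^2\ge p/\tau$, so
$$\frac{\Psi_\mu(\tau,P_I,B/S)+\Gamma_\mu(\tau,P_I)}{GD\tau}\le\Big(\frac S{z\tau}\Big)^{1/3}+\Big(\frac{S^2p^2}{z\tau^2}\Big)^{1/7}+\frac1{z\tau}+\Big(\frac{p^2}{z\tau^2}\Big)^{1/3}\le4z .$$
The regret is therefore at most a constant times $\Lambda GD\tau z_0=\tilde{\mathcal O}(\tau^{3/4}(1+P_I)^{1/4})$. $\blacksquare$

### B.8 Proof of Theorem 4

As in Weibel et al. (2026), the domain is generated by a hidden chain of points that share a walk and have private orthogonal components, and the losses reward only points beyond a moving index. Hiding a chain in random directions goes back to Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

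We make three changes. The walk is much shorter than the diameter, so that the comparator can afford the quadratic term. The walk restarts as often as the path-length allows. Finally, a counting argument handles learners that concentrate their calls in a few rounds. The notation from here on is independent of the previous subsections.

**Parameters.** By rescaling, assume $G=D=1$, so that $\lambda\le1$. Let $Q=BT$ and
$$\varepsilon=\min\Big\{\lambda,\ \max\Big\{\frac1{(\lambda Q)^{1/3}},\ \Big(\frac{P^2}{\lambda Q^2}\Big)^{1/7},\ \frac1{\lambda T},\ \Big(\frac{P^2}{\lambda T^2}\Big)^{1/3}\Big\}\Big\}.$$
The four terms in the maximum sum to $(\Psi_\lambda+\Gamma_\lambda)/T$. It therefore suffices to prove a lower bound of $\varepsilon T/384$. Set
$$a=\frac\varepsilon{48},\qquad r=\sqrt{\varepsilon/\lambda}\le1,\qquad n=\Big\lceil\frac4{\lambda\varepsilon}\Big\rceil\ge4,\qquad m=1+\lfloor P/r\rfloor,\qquad M=mn .$$
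Since $n+1\le6/(\lambda\varepsilon)$,
$$a^2(n+1)\le\frac{6r^2}{48^2},\qquad\frac\lambda2a^2(n+1)\le\frac a{16}.\tag{7}$$

Moreover, $M\ge4\max\{1/(\lambda\varepsilon),\,P/(\lambda^{1/2}\varepsilon^{3/2})\}$. If the maximum defining $\varepsilon$ is attained by one of its first two terms, this gives $M\ge4\varepsilon^2Q$. If it is attained by one of the last two, it gives $M\ge T$.

We construct finitely supported random instances with losses
$$f_t(\mathbf x)=\tfrac12\langle\mathbf c_t,\mathbf x\rangle+\tfrac\lambda2\|\mathbf x\|^2,\qquad\|\mathbf c_t\|\le\sqrt2,$$
on domains that contain $\mathbf 0$ and lie in the ball of radius $1/4$ around it. Assumptions 1, 2 and 3 then hold.

The comparators will satisfy $\|\mathbf u_t\|^2\le a^2(n+1)$ and change at most $m-1$ times. By (7), each change has length at most $r$, so $P_T\le P$. Also by (7), the quadratic term costs the comparator at most $a/16$ per round. It remains to show that
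$$\mathbb E\sum_{t=1}^T\langle\mathbf c_t,\mathbf x_t-\mathbf u_t\rangle\ge\frac{3aT}8.\tag{8}$$
The expected regret is then at least $3aT/16-aT/16=\varepsilon T/384$, and some fixed instance in the support attains this value.

#### Case 1: $M\ge T$

Let $\mathcal K=[-a,a]^{\min\{n,T\}}$ with any fixed oracle. Split the rounds into at most $m$ consecutive phases of at most $n$ rounds each. In the $i$-th round of a phase, let $\mathbf c_t$ be the $i$-th basis vector multiplied by a fresh uniform sign. The comparator of a phase is $-a\sum_t\mathbf c_t$, with the sum taken over that phase. Then $\mathbb E\langle\mathbf c_t,\mathbf x_t\rangle=0$ and $\langle\mathbf c_t,\mathbf u_t\rangle=-a$, which proves (8).

#### Case 2: $M<T$

Here $M\ge4\varepsilon^2Q$. Let
$$K=\lceil T/M\rceil,\qquad q=4BK,\qquad L=Mq .$$
Then $q\le8Q/M\le2/\varepsilon^2$ and $4Q\le L\le8Q$. Round $t$ belongs to block $\lceil t/K\rceil$, and block $j\in[M]$ belongs to phase $\lceil j/n\rceil$. An index $l\in[L]$ belongs to block $j(l)=\lceil l/q\rceil$ and to the phase of that block. We put $j(0)=0$.

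**Domain.** Draw independent vectors $\mathbf e_1,\dots,\mathbf e_M,\mathbf z_1,\dots,\mathbf z_L$. Each is supported on its own set of $d_0$ coordinates, where it has independent uniform entries $\pm d_0^{-1/2}$. These vectors are orthonormal. The value of $d_0$ is fixed in B.9. Define $\mathbf v_0=\mathbf 0$ and
$$\mathbf v_l=a\sum_{\substack{i\le j(l)\\ \text{block }i\text{ in the phase of }l}}\mathbf e_i+a\sqrt q\,\mathbf z_l,\qquad l\in[L].$$

Let $\rho=a/(64L)$ and $\rho_l=\rho\,(1-l/(L+1))$. The domain $\mathcal K$ is the convex hull of the balls with centers $\mathbf v_l$ and radii $\rho_l$, for $l=0,\dots,L$. Every $\mathbf x\in\mathcal K$ satisfies
$$\|\mathbf x\|\le a\sqrt{n+q}+\rho\le\frac{\sqrt8+1}{48}<\frac14 .$$

On a query $\mathbf c\ne\mathbf 0$, the oracle returns $\mathbf v_l+\rho_l\mathbf c/\|\mathbf c\|$ for the smallest $l$ that maximizes $\langle\mathbf c,\mathbf v_l\rangle+\rho_l\|\mathbf c\|$. On $\mathbf c=\mathbf 0$, it returns $\mathbf 0$. This is an exact linear optimization oracle for $\mathcal K$.

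**Losses.** For a round $t$ in block $j$, let
$$\mathbf c_t=-\mathbf e_j+\frac1{\sqrt q}\sum_{l=(j-1)q+1}^{4Bt}\mathbf z_l .$$
The index $4Bt$ lies in block $j$, so the sum has at most $q$ terms and $\|\mathbf c_t\|\le\sqrt2$. By orthonormality,
$$\langle\mathbf c_t,\mathbf v_l\rangle=\begin{cases}-a&\text{if }l>4Bt\text{ and }l\text{ is in the phase of block }j,\\0&\text{otherwise.}\end{cases}\tag{9}$$

**Comparators.** In each phase, the comparator is the average of the $q$ points $\mathbf v_l$ in the last block of that phase. Its squared norm is $a^2(n+1)$.

By (9), $\langle\mathbf c_t,\mathbf u_t\rangle=-a$ unless $t$ is in the last block of its phase, in which case $\langle\mathbf c_t,\mathbf u_t\rangle\le0$. Each last block is preceded by $n-1$ full blocks of its phase, so at most $T/n\le T/4$ rounds lie in last blocks. Hence
$$\sum_{t=1}^T\langle\mathbf c_t,\mathbf u_t\rangle\le-\frac{3aT}4 .$$

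Inequality (8), and with it the theorem, now follows from the next lemma.

**Lemma 11.** *For some $d_0$ polynomially bounded in $Q$, every learner making at most $Q$ calls satisfies $\mathbb E\sum_{t=1}^T\langle\mathbf c_t,\mathbf x_t\rangle\ge-3aT/8$.*

### B.9 Proof of Lemma 11

Let
$$R=n+2\sqrt q+1,\qquad\delta=\frac{\rho}{(L+1)aR}=\frac1{64L(L+1)R},\qquad d_0=\big\lceil2\delta^{-2}\ln\big(64L(Q+T)\big)\big\rceil .$$
Since $n,q\le L\le8Q$, both $d_0$ and the dimension $(M+L)d_0$ are polynomially bounded in $Q$. Note that $\|\mathbf x\|\le aR$ on $\mathcal K$.

**A simulated game.** We run the learner with the same random seed in a game that keeps a counter $p$, initially zero. The vectors $\mathbf z_1,\dots,\mathbf z_p$ and $\mathbf e_1,\dots,\mathbf e_{j(p)}$ are called *revealed*, and the others *hidden*.

- On a query, the counter becomes $\min\{p+1,L\}$. The oracle then answers using only the indices up to the new counter.
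- After the decision of round $t$, the counter becomes $\max\{p,4Bt\}$. The learner then receives $f_t$.

Everything the learner receives is a function of its own messages and the revealed vectors. Whether further vectors are revealed depends only on the seed and on those already revealed. Hence, conditionally on the history, the hidden vectors remain independent and uniform.

Call a message $\mathbf c$, meaning a query or a decision, *bad* if $|\langle\mathbf c,\mathbf h\rangle|>\delta\|\mathbf c\|$ for some $\mathbf h$ that is hidden when $\mathbf c$ is sent. There are at most $2L$ hidden vectors. By Hoeffding's inequality, the probability that one of the first $Q+T$ messages is bad is at most
$$(Q+T)\cdot2L\cdot2e^{-d_0\delta^2/2}\le\frac1{16}.$$
Let $\mathcal E$ be the event that none of them is bad.

**The two games agree on $\mathcal E$.** Consider a query $\mathbf c\ne\mathbf 0$ that is sent at counter $p$ and is not bad. Take any index $l>p+1$. Let $l'=p+1$ if $l$ and $p+1$ are in the same phase, and $l'=0$ otherwise.

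In both cases, $\mathbf v_l-\mathbf v_{l'}$ is a combination of hidden vectors whose coefficients have absolute sum at most $a(n+2\sqrt q)<aR$. Therefore
$$\langle\mathbf c,\mathbf v_l-\mathbf v_{l'}\rangle<\delta aR\|\mathbf c\|=\frac{\rho\|\mathbf c\|}{L+1}\le(\rho_{l'}-\rho_l)\|\mathbf c\| .$$
So $l$ is not a maximizer, and the true and simulated oracles give the same answer. By induction over the messages, of which the true game has at most $Q+T$, the two games coincide on $\mathcal E$.

**The learner is rarely ahead.** We work on $\mathcal E$. Let $p_t$ be the counter when $\mathbf x_t$ is chosen, and let $\Delta_t=\max\{p_t-4Bt,0\}$, with $\Delta_0=0$. Let $Q_t$ be the number of queries made after decision $t-1$ and before decision $t$. Then $p_t\le4B(t-1)+\Delta_{t-1}+Q_t$, and so
$$\Delta_t\le\Delta_{t-1}+Q_t-4B\cdot\mathbf 1\{\Delta_t>0\}.$$
Summing over $t$ shows that $\Delta_t>0$ in at most $Q/(4B)=T/4$ rounds.

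**The learner gains little in the other rounds.** Since $\mathbf x_t\in\mathcal K$, we can write $\mathbf x_t=\sum_{l=0}^L\alpha_l\mathbf v_l+\boldsymbol\xi$ with convex weights $\alpha_l$ and $\|\boldsymbol\xi\|\le\rho$. By (9),
$$\langle\mathbf c_t,\mathbf x_t\rangle\ge-a\sum_{l>4Bt}\alpha_l-\sqrt2\rho .$$
This is at least $-a-a/16$ in every round, whether or not $\mathcal E$ holds.

If $\mathcal E$ holds and $\Delta_t=0$, then $\mathbf z_l$ is hidden for every $l>4Bt$. For these $l$,
$$a\alpha_l\le a\sqrt q\,\alpha_l=\langle\mathbf x_t-\boldsymbol\xi,\mathbf z_l\rangle\le\delta aR+\rho\le2\rho .$$
In such a round, $\langle\mathbf c_t,\mathbf x_t\rangle\ge-2L\rho-\sqrt2\rho\ge-4L\rho=-a/16$.

Combining these estimates,
$$\mathbb E\sum_{t=1}^T\langle\mathbf c_t,\mathbf x_t\rangle\ge-\frac{aT}{16}-\frac{aT}4-aT\Pr(\mathcal E^c)\ge-\frac{3aT}8 .\qquad\blacksquare$$

### B.10 Proof of Corollary 5

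The upper bound in the first claim is Theorem 1, and the other two upper bounds follow from Corollary 3.

For $P\le DT$ and $B\ge1$, we have $\Psi_\lambda(T,P,B)+\Gamma_\lambda(T,P)=\mathcal O(T)$. Hence the minimum in Theorem 4 is $\Omega(\Psi_\lambda+\Gamma_\lambda)$, which gives the lower bounds in the first two claims.

For the third claim, apply Theorem 4 with horizon $\tau$, $B=1$ and $P=0$ to the first $\tau$ rounds, and use the loss $\frac\lambda2\|\mathbf x\|^2$ in the remaining rounds. $\blacksquare$
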